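# Minimax Rates in Stochastic Continuous Monte Carlo Tree Search from Smoothness of $Q^\star$ Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) in continuous domains is built from continuous-armed bandits, whose optimal rates depend only on the smoothness of the payoff. For stochastic Markov Decision Processes (MDPs), the corresponding statement has been available only up to Lipschitz smoothness. Analyses that exploit more smoothness have relied on assumptions about the transitions, because higher-order value backups can amplify errors at every depth. We show that no such assumption is needed. Suppose that the optimal action-value function is $\beta$-Hölder on a $d$-dimensional state-action space, for any $\beta>0$. Our algorithm, Residual-HOOT, has regret $\widetilde O\big(\mathrm{poly}(H)\,n^{(\beta+d)/(2\beta+d)}\big)$ over $n$ trajectories of depth $H$, and it estimates the root value at rate $n^{-\beta/(2\beta+d)}$. Both exponents are minimax optimal. The dynamics are arbitrary, and the simulator is never reset within a trajectory. The rate adapts to the near-optimality dimension, and for analytic value functions the regret is $\widetilde O(\mathrm{poly}(H)\sqrt n)$. The main tool is a backup of arbitrarily high order that amplifies cumulative error by only $1+2/H$ on adaptively collected data.

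## 1 Introduction

MCTS treats a sequential decision problem as a stack of bandit problems (Kocsis and Szepesvári, 2006). For a single bandit with a $\beta$-smooth payoff on $[0,1]^d$, the best possible error after $n$ samples is of order $n^{-\beta/(2\beta+d)}$, up to logarithms (Locatelli and Carpentier, 2018; Liu et al., 2021). In an MDP, the role of the payoff is played by the optimal action-value function $Q^\star$. One would like the same assumption to give the same rate, with an exponent that does not depend on the depth and a constant that is polynomial in it.

HOOT (Mansley et al., 2011), POLY-HOOT (Mao et al., 2020) and Stochastic-Power-HOOT (Dam, 2025) are successive steps in this direction. The last proves a rate $n^{-\zeta}$ for stochastic MDPs with finitely many states, where $\zeta\in(0,1/2)$ comes from a recursion across depths. For Lipschitz $Q^\star$, Q-learning on a partition attains the bandit exponent (Song and Sun, 2019; Sinclair et al., 2019).

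Higher smoothness meets a basic obstacle. Averaging is stable under repeated Bellman backups (Gordon, 1995), but it has low order: nonnegative weights that reproduce $\|x-x_0\|^2$ at $x_0$ must all sit at $x_0$. Regression has high order, but it uses negative weights, and its errors can grow geometrically with the depth (Tsitsiklis and Van Roy, 1996). The usual remedy is *completeness*, the assumption that the Bellman operator maps a whole class of functions to smooth functions. Without such an assumption, even a linear $Q^\star$ can require exponentially many samples (Weisz et al., 2021).

We show that in every fixed dimension a backup can have both high order and stability. Our contributions are as follows.

- *A stable backup of any order.* We fit a local polynomial and average its residuals over buckets adapted to the data. The remaining instability is charged to an observable quantity, the difference between optimistic values and realized returns (Theorem 1).
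- *Bandit rates at every smoothness level.* Smoothness of $Q^\star$ alone gives the rate $n^{-1/(d'+2)}$, where $d'\le d/\beta$ is the near-optimality dimension, with polynomial dependence on the depth (Theorem 2). This covers Hölder, Matérn and analytic classes, as well as discounted planning (Corollaries 1–3).
- *Optimality.* The exponent of $n$ for Hölder classes cannot be improved (Theorem 3).

## 2 Related Works

Shah et al. (2022) analysed MCTS with polynomial bonuses, and Mao et al. (2020) and Dam (2025) carried that analysis to continuous actions. Sparse sampling (Kearns et al., 2002) and TrailBlazer (Grill et al., 2016) assume nothing about the states, at a worst-case cost exponential in the depth.

When only $Q^\star$ is assumed Lipschitz, Song and Sun (2019) and Sinclair et al. (2019) obtain regret $n^{(d+1)/(d+2)}$. Cao and Krishnamurthy (2020) replace $d$ by a zooming dimension, and Dong et al. (2019) treat fixed state aggregations. These are the closest results in their assumptions. They use piecewise constant estimates, and their bounds do not improve for $\beta>1$.

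The closest results in their aim are those of Maran et al., who assume a smooth Bellman operator. They obtain regret $n^{(\beta+2d)/(2\beta+2d)}$ online (2024a), and the optimal exponent with a generative model (2024b). Haußmann et al. (2026) study minimax rates for fitted Q-iteration through a coverage condition. Kernel methods also assume completeness (Yang et al., 2020), and Vakili (2024) asks for order-optimal regret when the transitions lie in a reproducing kernel Hilbert space. To our knowledge, no earlier result attains the optimal exponent for every $\beta$ from trajectories under a condition on $Q^\star$ alone.

For general function classes, realizability of $Q^\star$ suffices in deterministic systems (Wen and Van Roy, 2017). With noise, the cost can be exponential in the smaller of dimension and depth (Weisz et al., 2021; see also Weisz et al., 2022). Our constants are exponential in $d$, in agreement with these lower bounds.

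We borrow several tools:

- the step sizes of Jin et al. (2018);
- the corruption-robust regression weights of He et al. (2022);
- determinant doubling, from Abbasi-Yadkori et al. (2011).

Combining regression with local averaging is the idea behind bias-corrected matching (Abadie and Imbens, 2011). Bracketing the optimal value by observable quantities is in the spirit of policy certificates (Dann et al., 2019).

## 3 Setup and Notations

We consider an MDP of depth $H$ with state space $S$ and action space $A$. Playing $x_h=(s_h,a_h)$ at depth $h$ produces a reward and next state $(r_h,s_{h+1})$ from an unknown law. Rewards are nonnegative and sum to at most $1$ along every trajectory. A trajectory may terminate early, in which case all later rewards and values are zero. Under the usual measurability conventions, the optimal values lie in $[0,1]$ and satisfy
$$Q_h^\star(x)=\mathbb E[r_h+V^\star_{h+1}(s_{h+1})\mid x_h=x],\qquad V_h^\star(s)=\sup_a Q^\star_h(s,a),\qquad V^\star_{H+1}=0 .$$
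The gap is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

The planner knows a coordinate map $\psi:S\times A\to[0,1]^d$. The basic case is $S=[0,1]^{d_S}$ and $A=[0,1]^{d_A}$, with $\psi$ the identity. We write $\|v\|_\Lambda^2=v^\top\Lambda v$. The symbol $\widetilde O$ hides constants and powers of logarithms, both of which may depend on $d$ and on the order of smoothness.

## 4 Background material

**MCTS Formalization.** The planner runs $n$ trajectories. Trajectory $k$ starts from a state $s_1^k$, which an adversary may choose, and follows a policy $\pi_k$ computed from earlier trajectories. Let $G_h^k=\sum_{i\ge h}r_i^k$ be its return from depth $h$. We study
$$\mathrm{Reg}(n)=\sum_{k=1}^n\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big),\qquad \widehat V_n=\frac1n\sum_{k=1}^nG_1^k .$$
For a fixed root $s_1$, the average $\widehat V_n$ estimates $V_1^\star(s_1)$, and the uniform mixture of $\pi_1,\dots,\pi_n$ is $\mathrm{Reg}(n)/n$-optimal.

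**Hierarchical Optimistic Optimization (HOO).** HOO (Bubeck et al., 2011) refines a tree of cells where the payoff may be high. Its regret is $\widetilde O(n^{(d'+1)/(d'+2)})$, where $d'$ measures the size of the near-optimal region. We use the dyadic tree, whose level $j$ partitions $[0,1]^d$ into $2^{jd}$ cubes of side $2^{-j}$. A pair $x$ belongs to a cell if $\psi(x)$ does.

## 5 Residual-HOOT

We describe the outer search first and then the computation inside a cell. The inputs are $n$, a confidence level $\delta\in(0,1)$, an integer degree $\ell\ge1$, and smoothness parameters $\beta,\nu>0$.

**Table 1.** Algorithmic constants.

| Constant | Role |
|---|---|
| $q=\binom{\ell+d}{d}$ and $\lambda=2^dq$ | number of features, ridge parameter |
| $\iota=\ln(8\lambda Hn^3/\delta)$ | logarithmic factor |
| $\eta=1/(9Hq\iota)$ | relative bucket diameter |
| $W=\iota^2(10^3Hq^4\iota)^{d+1}$ | statistical complexity of a cell |
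| $\varepsilon_j=\min\{1,\nu2^{-\beta j}\}$ | approximation error at level $j$ |
| $M_j=\min\{n,\lceil W/\varepsilon_j^2\rceil\}$ | lifetime of a level-$j$ cell |

### 5.1 Generic Optimistic Search

Each depth $h$ has one dyadic tree, shared by all states at that depth. Initially it consists of the root cell. Its leaves define an index $U_h:S\times A\to(-\infty,1]$.

> **Algorithm 1.** Repeat for $k=1,\dots,n$.
>
> **Selection.** For $h=1,\dots,H$, until termination, play an action $a_h$ with $U_h(s_h,a_h)\ge\sup_aU_h(s_h,a)-1/n$, and set $\overline V_h=U_h(s_h,a_h)+1/n$. Set $\overline V_h=0$ after termination and for $h=H+1$.
>
> **Backpropagation.** For each depth $h$ reached, give the leaf containing $x_h$ the record
> $$(x,\ y,\ z)=\big(x_h,\ \ r_h+\overline V_{h+1},\ \ \overline V_{h+1}-G_{h+1}\big).$$
>
> **Expansion.** Replace every level-$j$ leaf that holds $M_j$ records by its $2^d$ children, which start with no records.

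Here $y$ is the usual optimistic target. We call $z$ the *overshoot*: it is the amount by which the value promised at the next depth exceeded the return then collected.

### 5.2 Value Backup and Exploration Strategy

Fix a level-$j$ leaf and write $M=M_j$ and $\varepsilon=\varepsilon_j$. Its records are $(x_t,y_t,z_t)$ for $t=1,2,\dots$.

Let $\phi(x)\in\mathbb R^q$ list the tensor Chebyshev polynomials of total degree at most $\ell$, rescaled to the cell and evaluated at $\psi(x)$. We normalize them to be orthonormal for the product arcsine probability measure. One of them is the constant $1$, and each is bounded by $2^{d/2}$. Hence
$$1\le\|\phi(x)\|^2\le\lambda.\tag{1}$$

**Pilot fit.** Start from $\Lambda_0=\lambda I$. With $\phi_t=\phi(x_t)$, define
$$u_t=\|\phi_t\|_{\Lambda_{t-1}^{-1}},\qquad \omega_t=\min\Big\{1,\frac1{\sqrt M\,u_t}\Big\},\qquad \Lambda_t=\Lambda_{t-1}+\omega_t\phi_t\phi_t^\top,$$
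$$\widehat\theta_t=\Lambda_t^{-1}\sum_{i\le t}\omega_i\phi_iy_i,\qquad R_t=6\sqrt{\lambda\iota}+\frac1{\sqrt M}\Big(\varepsilon M+\sum_{i\le t}z_i\Big).$$

**Phases.** The leaf uses a frozen copy $(\Lambda_\tau,\widehat\theta_\tau,R_\tau)$, initially with $\tau=0$. If $\det\Lambda_t>2\det\Lambda_\tau$ after record $t$ has been processed, a new phase begins with $\tau=t$.

**Buckets.** Let $v(x)=\Lambda_\tau^{-1/2}\phi(x)$, and let $\sigma(x)$ be the largest integer power of two not exceeding $\|v(x)\|$. The label of $x$ is
$$\Big(\sigma(x),\ \Big\lfloor\frac{\sqrt q\,v_1(x)}{\eta\,\sigma(x)}\Big\rfloor,\dots,\Big\lfloor\frac{\sqrt q\,v_q(x)}{\eta\,\sigma(x)}\Big\rfloor\Big).$$
A *bucket* is a pair consisting of a phase and a label. It stores a count $m$ and a mean residual $\mu$, both initially zero. A record $(x,y,z)$ updates its bucket in the current phase by
$$m\leftarrow m+1,\qquad \mu\leftarrow(1-\alpha_m)\mu+\alpha_m\big(y-\phi(x)^\top\widehat\theta_\tau\big),\qquad \alpha_m=\frac{H+1}{H+m}.$$

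**Index.** If the current bucket of $x$ is empty, then $U(x)=1$. Otherwise, with that bucket's $m$ and $\mu$,
$$U(x)=\min\Big\{1,\ \phi(x)^\top\widehat\theta_\tau+\mu+\rho(x)+2\sqrt{H\iota/m}\Big\},\qquad \rho(x)=2\varepsilon+\eta R_\tau\|v(x)\|.\tag{2}$$

The pilot is added at $x$ and subtracted at points of the same bucket. Its error therefore cancels, apart from a fraction $\eta$, which $\rho$ covers.

## 6 Theoretical analysis

Each cell faces a non-stationary problem, since its targets are biased by the optimism of later depths. We first analyse one cell and then combine the depths.

### 6.1 Theoretical Analysis Framework

**Assumption 1 (Smoothness).** For every depth $h$ and every level-$j$ cell, there is a polynomial $P$ of degree at most $\ell$, with $|P|\le2$ on that cube, such that $|Q_h^\star(x)-P(\psi(x))|\le\varepsilon_j$ for all $x$ in the cell.

Let $C^\beta(L)$ be the set of functions $f:[0,1]^d\to[0,1]$ whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Suppose $Q_h^\star=f_h\circ\psi$ with $f_h\in C^\beta(L)$. Taylor's theorem then gives Assumption 1 with $\ell=\lceil\beta\rceil$ and $\nu=c_{d,\beta}L$, where $c_{d,\beta}\ge1$. At levels with $\varepsilon_j=1$, take $P=0$.

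The assumption does not restrict the dynamics. Take any transition kernels and any smooth functions $g_h$ with values in $[0,1]$, and set $g_{H+1}=0$. The rewards $r_h=\frac1{2H}\big(1+g_h(x_h)-\sup_ag_{h+1}(s_{h+1},a)\big)$ give $Q_h^\star=(H-h+1+g_h)/(2H)$.

**Definition 1 (Near-optimality dimension).** Let $c_\star=2^{d+\beta+10}$. A level-$j$ cell is *near-optimal* at depth $h$ if it contains some $x$ with $\Delta_h(x)\le c_\star\varepsilon_j$. We fix $\kappa\ge1$ and $d'\ge0$ such that, for all $h$ and $j$, there are at most $\kappa\varepsilon_j^{-d'}$ such cells.

The choice $d'=d/\beta$ and $\kappa=\max\{1,\nu\}^{d/\beta}$ is always valid. The algorithm does not know $\kappa$ or $d'$.

### 6.2 Non-stationary Estimation in a Single Cell

A record collected at depth $h$ decomposes as $y=Q_h^\star(x)+b+\xi$, where
$$b=\overline V_{h+1}-V^\star_{h+1}(s_{h+1}),\qquad \xi=r_h+V^\star_{h+1}(s_{h+1})-Q_h^\star(x_h).\tag{3}$$
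The term $\xi$ is centred noise. The bias $b$ is unobserved and need not have any regularity in $x$. Let $U_t$ denote the index of the cell after $t-1$ records.

**Theorem 1 (Stability of the backup).** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for every depth $h$ and every cell. If the first $T$ records of the cell have $b_1,\dots,b_T\ge0$, then*

*(i) $U_t\ge Q_h^\star$ throughout the cell, for all $t\le T+1$;*

*(ii)* $\displaystyle\sum_{t\le T}\big(U_t(x_t)-y_t\big)\le\frac2H\sum_{t\le T}z_t+28\sqrt{WM}.$

**Intuition.** Errors inherited from later depths enter (ii) only through the coefficient $2/H$. The price is the number of buckets. Their boundaries are level sets of polynomials in $d$ variables, so there are only $\widetilde O(H^d)$ of them, however degenerate the visited points are.

### 6.3 Monte Carlo Tree Search Analysis

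**Theorem 2 (Convergence of Residual-HOOT).** *Under Assumption 1, with probability at least $1-\delta$,*
$$\mathrm{Reg}(n)\le CH\Big(\sqrt{Wn}+\big(\kappa W\ln(2+\nu)\big)^{\frac1{d'+2}}\,n^{\frac{d'+1}{d'+2}}\Big),\tag{4}$$
*where $C$ depends only on $d$ and $\beta$. For a fixed root, the same bound holds for $n\,|\widehat V_n-V_1^\star(s_1)|$. If $\nu\le n^{-1/2}$, the second term can be dropped and Assumption 1 is needed only for $j=0$.*

*Proof Sketch.* By Theorem 1, the total overshoot at depth $h$ is at most $1+2/H$ times that at depth $h+1$, plus a cost for each visited cell. The amplification over all depths is thus at most $e^2$. The cost of splitting cells far from optimal is absorbed by the gaps paid in those cells. The full proof is in Appendix E. ∎

For fixed $d$ and $\ell$ we have $W=\widetilde O(H^{d+1})$. The next two corollaries hold with probability at least $1-\delta$.

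**Corollary 1 (Finite smoothness).** *Let $\beta>0$, $L\ge1$ and $Q_h^\star=f_h\circ\psi$ with $f_h\in C^\beta(L)$ for all $h$. Then*
$$\mathrm{Reg}(n)=\widetilde O\Big(H^{1+\frac{\beta(d+1)}{2\beta+d}}\,L^{\frac d{2\beta+d}}\,n^{\frac{\beta+d}{2\beta+d}}\Big).$$
*The same bound holds if each $f_h:[0,1]^d\to[0,1]$ has norm at most $L$ in the reproducing kernel Hilbert space of a Matérn kernel of smoothness $\beta$.*

**Corollary 2 (Analytic values).** *Suppose $Q_h^\star=f_h\circ\psi$, where each $f_h:[0,1]^d\to[0,1]$ extends holomorphically to a fixed complex neighbourhood of the cube, with a fixed bound there. Then $\mathrm{Reg}(n)=\widetilde O(H^{(d+3)/2}\sqrt n)$.*

**Corollary 3 (Discounted planning).** *Consider a $\gamma$-discounted MDP with rewards in $[0,1]$ and a fixed root $s_1$. Suppose $(1-\gamma)Q^\star$ satisfies Assumption 1 and Definition 1. From $n$ trajectories of length at most $\lceil\ln(n/\delta)/(1-\gamma)\rceil$, one can estimate $V^\star(s_1)$, with probability at least $1-2\delta$, to within*
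$$\widetilde O\Big((1-\gamma)^{-(d+5)/2}\,(\kappa/n)^{1/(d'+2)}\Big).$$

The following bound uses the standard bandit construction (Auer et al., 2002; Locatelli and Carpentier, 2018). We prove it in order to cover every split of $d$ between states and actions.

**Theorem 3 (Lower bound).** *Let $\psi$ be the identity, with $d_S\ge0$ and $d_A\ge1$. For all $H,L\ge1$, all sufficiently large $n$ and every planner, there are an MDP with all $Q_h^\star\in C^\beta(L)$ and a sequence of initial states for which*
$$\mathbb E\,\mathrm{Reg}(n)\ge c\,(HL)^{\frac d{2\beta+d}}\,n^{\frac{\beta+d}{2\beta+d}},$$
*where $c=c(d,\beta)>0$. For $H=1$ and $d_S=0$, every estimator of the root value has error at least $c\,n^{-\beta/(2\beta+d)}$ with probability at least $3/8$ on some such MDP.*

**Remark 1 (Comparison with Stochastic-Power-HOOT).** Our exponent is explicit, independent of the depth and optimal in the worst case. States may be continuous, and Corollary 3 concerns the true optimal value, with no playout bias. The assumptions are not nested: we use two-sided smoothness in state and action, whereas Dam (2025) uses a weak Lipschitz condition in the action at each of finitely many states.

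**Remark 2 (Consequences).** For Matérn kernels, Corollary 1 has the exponent of the kernel bandit lower bound of Scarlett et al. (2017). Corollary 2 includes Gaussian kernels. For these two families we obtain the order in $n$ sought by Vakili (2024), using only the norm of $Q^\star$.

The rate also improves on benign instances. Suppose $\beta\ge2$ and $\Delta_h(s,a)\ge c\|a-\pi_h^\star(s)\|^2$ for Lipschitz maps $\pi^\star_h$. Then only $O(2^{jd_S})$ level-$j$ cells are near-optimal. So $d'=d_S/\beta$, and the action dimension disappears from the exponent.

**Remark 3 (Computation).** The selection rule is used only to deduce $\overline V_h\ge V_h^\star(s_h)$ from $U_h\ge Q_h^\star$. It therefore suffices to maximize over a finite set containing a $1/n$-optimal action for every state. For $C^\beta(L)$ with $\psi$ the identity, a uniform grid does this. The running time is then polynomial in $n$, $H$ and $L$ for fixed $d$ and $\beta$.

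## 7 Conclusion

In fixed dimension, a stochastic MDP with a smooth $Q^\star$ can be solved at the rate of a bandit with the same smoothness, at a polynomial price in the depth and with no condition on the dynamics.

We have not determined the optimal power of $H$. For small $\epsilon$, the number of trajectories needed for average regret $\epsilon$ is $\epsilon^{-2-d/\beta}$ times a factor between $H^{d/\beta}$ and $H^{3+d+d/\beta}$, up to logarithms. The constants in Table 1 were chosen to keep the proofs short and are too large for direct use. We report no experiments.

# Appendix

## A Outline

- Section B states three published results.
- Section C proves the technical lemmas.
- Section D proves Theorem 1.
- Section E proves Theorem 2 and its corollaries.
- Section F proves Theorem 3.

We use the following consequences of Table 1 throughout:
$$\iota\ge3,\qquad \ln(\lambda(1+n))\le\iota,\qquad \lambda\iota\le W,\qquad M_j\le2W/\varepsilon_j^2 .$$

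## B Supporting Lemmas

After $m$ updates, a bucket gives its $i$-th record the weight $\alpha_m^i=\alpha_i\prod_{l=i+1}^m(1-\alpha_l)\ge0$.

**Lemma 1** (Jin et al., 2018, Section 4 and Lemma 4.1). *For $m,i\ge1$,*
$$\sum_{i=1}^m\alpha_m^i=1,\qquad\sum_{i=1}^m(\alpha_m^i)^2\le\frac{2H}m,\qquad\sum_{m\ge i}\alpha_m^i=1+\frac1H .$$

**Lemma 2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $X_k\in\mathbb R^q$ be $\mathcal F_k$-measurable. Let $\xi_k$ be $\mathcal F_{k+1}$-measurable, and centred and $1$-sub-Gaussian given $\mathcal F_k$. Put $\Lambda_t=\lambda I+\sum_{k\le t}X_kX_k^\top$. With probability at least $1-e^{-\iota}$, for all $t$,*
$$\Big\|\sum_{k\le t}X_k\xi_k\Big\|^2_{\Lambda_t^{-1}}\le\ln\frac{\det\Lambda_t}{\det\Lambda_0}+2\iota .$$

**Lemma 3** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). *A list of $p\ge d$ real polynomials in $d$ variables, each of degree at most $\ell$ with $\ell\ge1$, realizes at most $(8e\ell p/d)^d$ sign vectors in $\{-,0,+\}^p$.*

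## C Technical Lemmas

Lemmas 4 and 5 are deterministic and concern one cell with lifetime $M$. By (1),
$$\lambda I\preceq\Lambda_t\preceq\lambda(1+M)I,\qquad u_t\le1,\qquad \ln\frac{\det\Lambda_t}{\det\Lambda_0}\le q\iota.\tag{5}$$
Let $\tau(t)$ be the frozen index in force when record $t$ arrives.

**Lemma 4.** *For every $T\le M$,* $\ \sum_{t\le T}\|\phi_t\|_{\Lambda_{\tau(t)}^{-1}}\le3\sqrt2\,q\iota\sqrt M$.

*Proof.* We have $\det\Lambda_t=(1+\omega_tu_t^2)\det\Lambda_{t-1}$, and $a\le2\ln(1+a)$ for $a\in[0,1]$. With (5), this gives $\sum_t\omega_tu_t^2\le2q\iota$.

If $\omega_t=1$, then $u_t\le M^{-1/2}$. Otherwise $u_t=\sqrt M\,\omega_tu_t^2$. Hence
$$\sum_tu_t\le\sqrt M\,(1+2q\iota)\le3q\iota\sqrt M .$$

The eigenvalues of $\Lambda_{\tau(t)}^{-1/2}\Lambda_{t-1}\Lambda_{\tau(t)}^{-1/2}$ are at least $1$, and by the phase rule their product is at most $2$. So $\Lambda_{t-1}\preceq2\Lambda_{\tau(t)}$, which gives $\|\phi_t\|_{\Lambda_{\tau(t)}^{-1}}\le\sqrt2\,u_t$. ∎

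**Lemma 5.** *If $x$ and $x'$ have the same label in a phase, then $\|v(x)-v(x')\|\le\eta\|v(x)\|$. A cell has at most $W/(H\iota)$ buckets over its lifetime.*

*Proof.* Equal labels give a common scale $\sigma\le\|v(x)\|$ and $|v_i(x)-v_i(x')|\le\eta\sigma/\sqrt q$ for each $i$. This proves the first claim.

By (5), there are at most $1+q\iota/\ln2\le2q\iota$ phases. By (1) and (5),
$$(\lambda(1+M))^{-1/2}\le\|v(x)\|\le1 .$$
So $\sigma$ takes at most $2+\frac12\log_2(\lambda(1+M))\le2\iota$ values.

Fix a phase and a value $\sigma$. Each function $g_i=\sqrt q\,v_i/(\eta\sigma)$ is a polynomial of degree at most $\ell$ in $\psi(x)\in\mathbb R^d$. Where $\sigma(x)=\sigma$, we have $|g_i|<2\sqrt q/\eta$. There the integers $\lfloor g_i\rfloor$ are determined by the signs of the polynomials $g_i-l$, for $i\le q$ and integers $|l|\le2\sqrt q/\eta$. The number $p$ of these polynomials satisfies
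$$d<q\le p\le5q^{3/2}/\eta=45Hq^{5/2}\iota .$$
Since $\ell\le q$ and $8e\cdot45<10^3$, Lemma 3 allows at most $(10^3Hq^4\iota)^d$ labels. The total number of buckets is at most
$$4q\iota^2(10^3Hq^4\iota)^d\le W/(H\iota).\qquad\blacksquare$$

**Lemma 6 (The event $\mathcal E$).** *With probability at least $1-\delta$, all of the following hold.*

*(a) In every cell and for every $t$:* $\ \|\sum_{i\le t}\omega_i\phi_i\xi_i\|_{\Lambda_t^{-1}}\le\sqrt{3q\iota}$.

*(b) In every cell and for every interval $I$ of its records:* $\ \sum_{t\in I}(b_t-z_t)\le\sqrt{2|I|\iota}$.

*(c) In every cell and for every $t$:* $\ -\sum_{i\le t}\xi_i\le\sqrt{2t\iota}$.

*(d) In every bucket, with records $t_1<t_2<\dots$, and for every $m$:* $\ |\sum_{i\le m}\alpha_m^i\xi_{t_i}|\le2\sqrt{H\iota/m}$.

*(e)* $\sum_{k,h}\xi_h^k\le\sqrt{2Hn\iota}$ *and* $\big|\sum_k\big(G_1^k-V_1^{\pi_k}(s_1^k)\big)\big|\le\sqrt{2n\iota}$.

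*Proof.* Fix $h$, and let $\mathcal F_k$ be the history up to and including the choice of $a_h^k$. The variables
$$\xi_h^k\qquad\text{and}\qquad b_h^k-z_h^k=G_{h+1}^k-V^\star_{h+1}(s^k_{h+1})$$
are $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, each lies in an interval of length $2$, so each is $1$-sub-Gaussian after centring. The first has conditional mean zero. The second has conditional mean at most zero, because no policy has value above $V^\star_{h+1}$.

Number the visited cells of depth $h$ in order of first visit, and do the same for the buckets. There are at most $n$ of each. Trajectory $k$ contributes at most one record at depth $h$. The cell and bucket of that record, its position in each, its features and its weight $\omega$ are all $\mathcal F_k$-measurable.

For (a), fix a cell number and apply Lemma 2 with $X_k=\sqrt\omega\,\phi$ and noise $\sqrt\omega\,\xi$. Both are taken to be zero when trajectory $k$ misses the cell. Then use (5).

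In (b)–(d), fix the cell or bucket number and the range of records. Each sum then has predictable nonnegative coefficients. Their squares add up to at most $|I|$, $t$ and $2H/m$ respectively, the last by Lemma 1. By the Azuma–Hoeffding inequality, each one-sided bound fails with probability at most $e^{-\iota}$.

The same inequality gives (e), applied step by step for the first sum and trajectory by trajectory for the second. In total there are at most $5Hn^3+3\le8Hn^3$ failure events, and $8Hn^3e^{-\iota}\le\delta$. ∎

By Assumption 1 and Parseval's identity, each cell has a vector $\theta$ with
$$\|\theta\|\le2,\qquad|Q_h^\star(x)-\phi(x)^\top\theta|\le\varepsilon\quad\text{on the cell}.\tag{6}$$

**Lemma 7.** *On $\mathcal E$, if $b_1,\dots,b_t\ge0$, then $\|\widehat\theta_t-\theta\|_{\Lambda_t}\le R_t$.*

*Proof.* Put $c_i=Q_h^\star(x_i)-\phi_i^\top\theta$. By (3),
$$\Lambda_t(\widehat\theta_t-\theta)=-\lambda\theta+\sum_{i\le t}\omega_i\phi_i\xi_i+\sum_{i\le t}\omega_i\phi_i(b_i+c_i).$$
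We bound the three terms in the norm $\|\cdot\|_{\Lambda_t^{-1}}$. The first is at most $2\sqrt\lambda$. The second is at most $\sqrt{3q\iota}$ by Lemma 6(a).

For the third, note that $\omega_i\|\phi_i\|_{\Lambda_t^{-1}}\le\omega_iu_i\le M^{-1/2}$ and $|b_i+c_i|\le b_i+\varepsilon$. By Lemma 6(b), the third term is at most
$$M^{-1/2}\Big(\sum_{i\le t}z_i+\sqrt{2M\iota}+\varepsilon M\Big).$$
Finally, $2\sqrt\lambda+\sqrt{3q\iota}+\sqrt{2\iota}\le6\sqrt{\lambda\iota}$. ∎

## D Convergence of Residual-HOOT in a Single Non-stationary Cell

**Proof of Theorem 1.** We work on $\mathcal E$.

**The pilot error is nearly constant on a bucket.** Fix a phase with $\tau\le T$, and let $e(x)=Q_h^\star(x)-\phi(x)^\top\widehat\theta_\tau$. Suppose $x$ and $x'$ have the same label. By (6), the Cauchy–Schwarz inequality and Lemmas 5 and 7,
$$|e(x)-e(x')|\le2\varepsilon+\|v(x)-v(x')\|\,\|\widehat\theta_\tau-\theta\|_{\Lambda_\tau}\le\rho(x).$$
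Suppose the bucket of $x$ holds the records $t_1,\dots,t_m$, with $m\ge1$. Then
$$\mu=\sum_{i\le m}\alpha_m^i\big(e(x_{t_i})+b_{t_i}+\xi_{t_i}\big).$$
The weights are nonnegative and sum to one. With Lemma 6(d), this gives
$$\Big|\phi(x)^\top\widehat\theta_\tau+\mu-Q_h^\star(x)-\sum_{i\le m}\alpha_m^ib_{t_i}\Big|\le\rho(x)+2\sqrt{H\iota/m}.\tag{7}$$

**Part (i).** If the bucket is empty, then $U_t(x)=1\ge Q_h^\star(x)$. Otherwise the claim follows from (2), (7), $b_{t_i}\ge0$ and $Q_h^\star\le1$.

**Part (ii).** Write $Z=\sum_{t\le T}z_t$ and $B=\sqrt{2M\iota}$. Apply Lemma 6(b) to the intervals $[1,T]$ and $(\tau,T]$, and use $b_t\ge0$. This gives
$$\sum_{t\le T}b_t\le Z+B,\qquad\sum_{t\le\tau}z_t\le Z+B\quad\text{for all }0\le\tau\le T.\tag{8}$$

If record $t$ is the first in its bucket, then $U_t(x_t)-Q_h^\star(x_t)\le1$. If it has $m\ge1$ predecessors there, then (2) and (7) give
$$U_t(x_t)-Q_h^\star(x_t)\le\sum_{i\le m}\alpha_m^ib_{t_i}+4\varepsilon+2\eta R_{\tau(t)}\|\phi_t\|_{\Lambda_{\tau(t)}^{-1}}+4\sqrt{H\iota/m}.$$
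We sum each kind of term over $t\le T$.

- *Inherited bias.* Each record lies in exactly one bucket, and by Lemma 1 its total weight there is at most $1+1/H$. These terms sum to at most $(1+1/H)\sum_tb_t$.

- *Approximation.* These terms sum to at most $4\varepsilon M$.

- *Pilot error.* By Lemma 7 and (8),
$$0\le\sqrt M\,R_{\tau(t)}\le6\sqrt{\lambda\iota M}+\varepsilon M+Z+B .$$
Since $2\eta\cdot3\sqrt2\,q\iota\le1/H$, Lemma 4 bounds the sum by $\frac1H\big(6\sqrt{\lambda\iota M}+\varepsilon M+Z+B\big)$.

- *Noise and first visits.* A bucket with $\bar m\ge1$ records contributes at most $1+8\sqrt{H\iota\bar m}\le9\sqrt{H\iota\bar m}$. By the Cauchy–Schwarz inequality and Lemma 5, all buckets together contribute at most $9\sqrt{WM}$.

Now subtract $\sum_t\big(y_t-Q_h^\star(x_t)\big)=\sum_tb_t+\sum_t\xi_t$. This cancels all but a fraction $1/H$ of the inherited bias. Using (8), Lemma 6(c) and $\lambda\iota\le W$, we obtain
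$$\sum_{t\le T}\big(U_t(x_t)-y_t\big)\le\frac2H Z+3B+5\varepsilon M+15\sqrt{WM}.$$
Both $B$ and $\varepsilon M$ are at most $\sqrt{2WM}$, and $8\sqrt2+15<28$. ∎

## E Convergence of Residual-HOOT in Monte Carlo Tree Search

**Proof of Theorem 2.** We work on $\mathcal E$.

**Optimism.** We show by induction on $k$ that $\overline V_h^k\ge V_h^\star(s_h^k)$ for all $h$. Suppose this holds for all earlier trajectories. Then every stored record has $b\ge0$, so Theorem 1(i) gives $U_h\ge Q_h^\star$ during trajectory $k$. The selection rule yields
$$\overline V_h^k\ge\sup_aU_h(s_h^k,a)\ge V_h^\star(s_h^k).$$
After termination both sides are zero. Thus Theorem 1(ii) applies to every cell.

**Propagation across depths.** Let $Z_h=\sum_k(\overline V_h^k-G_h^k)$, so that $Z_{H+1}=0$. At every depth reached by a trajectory,
$$\overline V_h-G_h=\big(U_h(x_h)-y\big)+\frac1n+\big(\overline V_{h+1}-G_{h+1}\big).$$
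The overshoots recorded at depth $h$ sum to $Z_{h+1}$. Summing Theorem 1(ii) over the visited cells of depth $h$ gives
$$Z_h\le\Big(1+\frac2H\Big)Z_{h+1}+29\sum_{\text{visited cells at depth }h}\sqrt{WM}.$$
Here the terms $1/n$, which total at most $1$, have been absorbed into the constant. Since $29e^2<215$,
$$Z_1\le215\sum_{\text{all visited cells}}\sqrt{WM}.\tag{9}$$

**Charging cells to their parents.** The root cells contribute at most $215H\sqrt{Wn}$ to (9). Call a cell *exhausted* if one of its children was visited. An exhausted level-$j$ cell received exactly $M_j<n$ records, so $M_j\ge W/\varepsilon_j^2$. Since $\varepsilon_{j+1}\ge2^{-\beta}\varepsilon_j$, each of its $2^d$ children satisfies
$$\sqrt{WM_{j+1}}\le\sqrt2\,W/\varepsilon_{j+1}\le\sqrt2\,2^\beta\,\varepsilon_jM_j .$$
As $215\sqrt2\cdot2^{d+\beta}\le c_\star/2$, we get
$$Z_1\le215H\sqrt{Wn}+\frac{c_\star}2\sum_{\text{exhausted cells}}\varepsilon_jM_j.\tag{10}$$

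**Removing cells that are not near-optimal.** Let $\Gamma=\sum_{k,h}\Delta_h(x_h^k)$. In an exhausted cell that is not near-optimal, each of the $M_j$ records has gap above $c_\star\varepsilon_j$. Distinct cells have disjoint records, so these cells contribute at most $\Gamma/2$ to (10).

Along a trajectory, telescoping gives $V_1^\star(s_1)-G_1=\sum_h\big(\Delta_h(x_h)-\xi_h\big)$. By optimism and Lemma 6(e), it follows that $\Gamma\le Z_1+\sqrt{2Hn\iota}$.

Let $\Sigma$ be the sum of $\varepsilon_jM_j$ over the exhausted near-optimal cells. Substituting into (10) and rearranging,
$$Z_1\le430H\sqrt{Wn}+\sqrt{2Hn\iota}+c_\star\Sigma.\tag{11}$$

**Bounding $\Sigma$.** Fix a threshold $\chi>0$. There are at most $Hn$ records, so cells with $\varepsilon_j\le\chi$ contribute at most $Hn\chi$. For the other cells, use Definition 1 and $\varepsilon_jM_j\le2W/\varepsilon_j$:
$$\Sigma\le Hn\chi+2H\kappa W\chi^{-d'}\sum_{j:\,\varepsilon_j>\chi}\varepsilon_j^{-1}.$$
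At most $1+\beta^{-1}\log_2\max\{1,\nu\}$ levels have $\varepsilon_j=1$, and the remaining terms form a geometric sequence with ratio $2^\beta$. Every term is below $1/\chi$. So the last sum is at most $C_\beta\ln(2+\nu)/\chi$. The choice
$$\chi=\big(\kappa W\ln(2+\nu)/n\big)^{1/(d'+2)}$$
gives $\Sigma\le(1+2C_\beta)Hn\chi$.

**Conclusion.** By optimism and Lemma 6(e), $\mathrm{Reg}(n)\le Z_1+\sqrt{2n\iota}$. With (11), this proves (4). For a fixed root, Lemma 6(e) also gives
$$n\,|\widehat V_n-V_1^\star(s_1)|\le\mathrm{Reg}(n)+\sqrt{2n\iota}.$$
If $\nu\le n^{-1/2}$, then $M_0=n$. In that case only root cells are visited and $\Sigma=0$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $\nu=c_{d,\beta}L$, $d'=d/\beta$ and $\kappa=\nu^{d/\beta}$. If $n\ge W$, the second term of (4) dominates the first. If $n<W$, that term already exceeds the trivial bound $n$. It remains to substitute $W=\widetilde O(H^{d+1})$.

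The Matérn space on the cube is the Sobolev space $W^{\beta+d/2,2}$, with an equivalent norm. The Bramble–Hilbert lemma (Dupont and Scott, 1980), the Sobolev embedding and scaling give, on each cube of side $2^{-j}$, a polynomial of degree at most $\lceil\beta+d/2\rceil$ within $O(L2^{-\beta j})$ of $f_h$ in supremum norm. Assumption 1 follows as in the Hölder case. ∎

**Proof of Corollary 2.** The Chebyshev coefficients of $f_h$ decay geometrically in the total degree, with constants that depend only on $d$, the neighbourhood and the bound (see Trefethen, 2017). Truncation at degree $\ell=O(\log n)$ therefore has uniform error at most $n^{-1/2}$. Apply the last statement of Theorem 2 with $\nu=n^{-1/2}$ and $\beta=1$. Here $q=O(\log^dn)$, so $W=\widetilde O(H^{d+1})$. ∎

**Proof of Corollary 3.** Let $H=\lceil\ln(n/\delta)/(1-\gamma)\rceil$, and define a depth-$H$ MDP as follows. At each step, with probability $1-\gamma$, pay the simulator's reward and terminate. Otherwise pay $0$ and move to the next state. A trajectory that survives step $H$ is paid $(1-\gamma)V^\star(s_{H+1})$.

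The total reward is at most $1$, and backward induction gives $Q_h^\star=(1-\gamma)Q^\star$ for every $h$. So Theorem 2 applies.

The planner cannot compute the last payment and uses $0$ in its place. This changes the run with probability at most $n\gamma^H\le\delta$. It outputs $\widehat V_n/(1-\gamma)$. By (4), the error is $\widetilde O\big(H\sqrt W\,(\kappa/n)^{1/(d'+2)}/(1-\gamma)\big)$, which is the stated bound. ∎

## F The Lower Bound

**Proof of Theorem 3.**

**Construction.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. Divide each axis into $J\ge2$ equal parts, where $J^d\le n$, and set $\zeta=\frac18\sqrt{J^d/n}$.

Every transition sends the state to the centre of its cube. The initial states cycle through these $J^{d_S}$ centres. For each depth $h$ and state centre $s$, draw an action centre $a_{h,s}$ independently and uniformly. The reward at $x$ is $1/H$ times a Bernoulli variable with mean
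$$\frac12+\zeta\sum_s\varphi\big(J(x-(s,a_{h,s}))\big).$$

The function $V_{h+1}^\star$ takes the same value at all centres. Hence $Q_h^\star$ is a constant plus disjoint bumps of height $\zeta/H$. It lies in $C^\beta(L)$ whenever $\zeta\le c_1HLJ^{-\beta}$, for a constant $c_1=c_1(d,\beta)>0$. For large $n$, all these requirements are met by
$$J=\big\lfloor(8c_1HL\sqrt n)^{2/(2\beta+d)}\big\rfloor .$$

**Regret.** Fix $(h,s)$ and all the other bumps. This pair is visited a deterministic number $N\le2n/J^{d_S}$ of times. Let $N_a$ count the visits whose action lies in the cube centred at $a$. Let $\mathbb P_a$ be the law of the run when $a_{h,s}=a$, and let $\mathbb P_0$ be the law with this bump removed.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\zeta^2\,\mathbb E_0N_a$. By the inequalities of Pinsker and Jensen,
$$J^{-d_A}\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{2\zeta^2N/J^{d_A}}\le\frac14.\tag{12}$$
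Therefore
$$J^{-d_A}\sum_a\mathbb E_aN_a\le N/J^{d_A}+N/4\le3N/4 .$$
Every action outside the correct cube has gap $\zeta/H$. The expected regret equals the expected sum of gaps. Summing over $(h,s)$, its average over the construction is at least $\zeta n/4=\sqrt{J^dn}/32$, which has the stated order.

**Root value.** For $H=1$ and $d_S=0$, the optimal value is $\frac12$ under $\mathbb P_0$ and $\frac12+\zeta$ under every $\mathbb P_a$. By (12), some $a$ has $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac14$. Under one of these two laws, any estimator errs by at least $\zeta/2$ with probability at least $3/8$. Since $L\ge1$, we have $\zeta/2\ge c\,n^{-\beta/(2\beta+d)}$. ∎
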